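# Bifurcation Sets of Polynomial Mappings over Singular Real Algebraic Sets Are Detected by Arcs

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $V\subset\mathbb R^n$ be a real algebraic set, possibly singular and unbounded, and let $f:V\to\mathbb R^m$ be a polynomial mapping. This paper proves that $f$ is a locally trivial topological fibration over an open set if and only if it is trivial along every semi-algebraic arc in that set. The same criterion holds for semi-algebraic trivializations. Finitely many arcs determine the bifurcation set exactly. This set is itself semi-algebraic, and it depends semi-algebraically on the coefficients of the input. For rational input with $\dim V\le m+2$, an algorithm computes it. For polynomial mappings of arbitrary complex affine varieties, the topological bifurcation set is algebraic.

**Keywords** Bifurcation set, real algebraic set, locally trivial fibration, arc criterion.

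## 1 Introduction

Let $V\subset\mathbb R^n$ be any real algebraic set and $f:V\to\mathbb R^m$ a polynomial mapping. We study the problem of determining the bifurcation set

$$B(f,V)=\{y\in\mathbb R^m\mid f\text{ is not a trivial topological fibration over any neighborhood of }y\}.\tag{1}$$

Outside this set, the solutions of $f(x)=y$ move by an isotopy when $y$ moves. The set contains the boundary of $f(V)$. Hence it contains the infimum of $f$ when $m=1$ and the infimum is finite, and all Pareto optimal values when $m>1$.

Most results on (1) are inclusions. By the work of Thom [1], Verdier [2] and Hardt [3], $B(f,V)$ lies in a semi-algebraic set of dimension less than $m$. For smooth $V$, the generalized critical values provide such a set [4–6]. Their Sard theorem was extended to the smooth part of a singular set by Valette and Valette [7] and by Wang, Yang and Zhi [8]. The latter compute the infimum of a function by recursion on singular loci. They also show that this recursion can miss bifurcation values [8, Example 4.5]. Dinh and Jelonek [9] obtain a superset of the bifurcation set on singular varieties from Whitney stratifications.

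The exact descriptions in the literature concern regular values on smooth varieties. They treat families of curves [10–14], families of real surfaces [15], or special classes such as complex polynomials with isolated singularities at infinity [16]. Joiţa and Tibăr [13] state the general detection problem as open; see also the survey [17].

For $m\ge2$, even the nature of $B(f,V)$ is not evident. The classical theorems are sometimes quoted as saying that it is semi-algebraic (e.g. [17, §2.1.2]), but they give only the inclusion above. Definition (1) quantifies over homeomorphisms, so quantifier elimination does not apply. Moreover, polynomial mappings have continuous topological moduli [18].

We reduce the problem to the case of one parameter, with no hypothesis on singularities or dimensions. An *arc* is a continuous semi-algebraic map $\gamma$ defined on $[0,1]$, and $\gamma(0)$ is its *origin*. We say that $f$ is *trivial along* $\gamma$ if, for some $\varepsilon>0$, the projection

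$$\{(s,x)\in[0,\varepsilon]\times V\mid f(x)=\gamma(s)\}\to[0,\varepsilon]$$

is a trivial fibration. Lines do not suffice as test arcs, and neither do polynomial arcs of any degree fixed in advance.

**Example 1.1** Fix $k\ge1$ and put $e=k(k+1)$, $\alpha=(y_2-y_1^{k+1})^2+y_1^{6e}$ and $\beta=y_1^{4e}$. Let

$$V=\{(y_1,y_2,u,w)\in\mathbb R^4\mid w^3-\beta w-\alpha u=0\},\qquad f=(y_1,y_2).$$

The fiber over $0$ is the line $w=0$. The coordinate $w$ trivializes $f$ over $\mathbb R^2\setminus\{0\}$, where the fibers are also parametrized by

$$\eta\mapsto(u,w)=\big(\eta-\nu\eta^{1/3},(\alpha\eta)^{1/3}\big),\qquad\nu=\beta\alpha^{-2/3}.$$

On a nonconstant polynomial arc of degree at most $k$ with origin $0$, the function $y_2-y_1^{k+1}$ is a nonzero polynomial of degree at most $e$. Thus $\nu\to0$, and $\eta$ trivializes $f$ along the arc.

On the curve $y_2=y_1^{k+1}$ we have $\nu=1$. The points $\eta=0$ and $\eta=1$ both tend to $(0,0)$, while the point $\eta=1/8$ between them tends to $(-3/8,0)$. This is impossible in a trivial family of lines. Therefore $B(f,V)=\{0\}$.

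**Main contributions.** Let $S$ be a locally closed semi-algebraic set, for instance $V$, its smooth part, or a basic closed set. Let $f:S\to\mathbb R^m$ be continuous and semi-algebraic. Write $B_{\rm top}(f,S)$ for the set defined as in (1), and $B_{\rm sa}(f,S)$ for its analogue with semi-algebraic trivializations.

- In either category, $f$ is locally trivial over an open set if and only if it is trivial along all arcs in that set. Polynomial arcs of degree bounded in terms of $(f,S)$ suffice (Theorems 3.6 and 3.7).
- There are finitely many closed semi-algebraic sets $Z_i$ and arcs $\gamma_i$ such that each bifurcation set is the union of those $Z_i$ for which $f$ is not trivial along $\gamma_i$. So both bifurcation sets are semi-algebraic (Theorem 3.7). For polynomial mappings of algebraic sets, this holds uniformly in the coefficients (Theorem 5.1).
- Semi-algebraic triviality along an arc is equivalent to a condition on finitely many links (Proposition 4.1). If $\dim S\le m+2$, the two bifurcation sets agree, and for rational input they are computable (Theorem 4.2).
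- For a polynomial mapping of any complex affine variety, $B_{\rm top}$ is an algebraic set (Theorem 5.2).

We do not treat $C^\infty$ trivializations, and we claim no complexity bound.

The proof first changes the base so that the fibers degenerate in only finitely many ways. This step is an elementary substitute for Teissier's local triangulation of morphisms after blowing up [19]; see also [20]. We then compose one-parameter trivializations to obtain trivializations over simplices, in the spirit of Hatcher's iterated mapping cylinders [21]. Finally we descend to the original base. In the topological category, a related sufficient condition for local triviality is the complete regularity of Dyer and Hamstrom [22], combined with Siebenmann's theorem [23]. That method uses an infinite selection process and does not give semi-algebraic trivializations. We do not use it.

**Outline of the paper.** Section 2 reduces the problem to compact families. Section 3 proves the arc criterion and the formula for the bifurcation set. Section 4 gives the algorithm. Section 5 treats variable coefficients and complex varieties.

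## 2 Preliminaries

We use quantifier elimination, semi-algebraic choice, curve selection and triangulation freely [24, 25]. The unit sphere $\mathbb S^n\subset\mathbb R^{n+1}$ is identified with $\mathbb R^n\cup\{\infty\}$ by stereographic projection.

**Definition 2.1** A *family* over a semi-algebraic set $Y$ is a semi-algebraic set $X\subset Y\times\mathbb R^n$ with a finite, possibly empty, list of relatively closed semi-algebraic subsets, called *marks*. The fibers $X_y$ inherit marks, and homeomorphisms are required to match the marks. For a continuous semi-algebraic map $p:T\to Y$, put $p^*X=\{(t,x)\mid x\in X_{p(t)}\}$.

A *top-trivialization* over a semi-algebraic set $U\subset Y$ is a map $\theta:X|_U\to F$ such that $(y,x)\mapsto(y,\theta_y(x))$ is a homeomorphism onto $U\times F$. Here $F$ is a marked semi-algebraic set, possibly empty. If $\theta$ is semi-algebraic, it is an *sa-trivialization*.

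Fix $\kappa\in\{{\rm top},{\rm sa}\}$, and let "trivial" mean $\kappa$-trivial. The closed set $B_\kappa(X)$ consists of the points of $Y$ near which $X$ is not trivial. The family is *trivial along* an arc $\gamma$ if $\gamma^*X$ is trivial near $0$.

We identify $f:S\to\mathbb R^m$ with the locally closed family $\{(f(x),x)\mid x\in S\}$. Marks allow ambient triviality to be treated too: take $\mathbb R^m\times\mathbb R^n$, marked by the graph of $f|_V$.

We repeatedly use the following property of quotient maps.

**(Q)** Let $\alpha:W\to W_1$ and $\beta:W\to W_2$ be continuous maps of compact semi-algebraic sets. Suppose that $\alpha$ is onto and $\beta$ is constant on its fibers. Then $\beta=\bar\beta\alpha$ with $\bar\beta$ continuous, and $\bar\beta$ is semi-algebraic if $\alpha$ and $\beta$ are. If $\beta$ is onto and has the same fibers as $\alpha$, then $\bar\beta$ is a homeomorphism.

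**Lemma 2.2** *Let $X\subset\mathbb R^m\times\mathbb R^n$ be a locally closed family. There is a compact family $\widehat X\subset\mathbb S^m\times\mathbb S^{n+1}$ with the following property. For every continuous semi-algebraic $p:T\to\mathbb R^m$ with $T$ compact, $p^*X$ is trivial if and only if $p^*\widehat X$ is.*

*Proof* Let $\delta$ be the distance to the closed set $\operatorname{cl}(X)\setminus X$, with $\delta=1$ if that set is empty. Adding the coordinate $1/\delta$ makes $X$ closed in $\mathbb R^m\times\mathbb R^{n+1}$. Adjoin $\mathbb R^m\times\{\infty\}$ to $X$ and to each mark, and also list it as a new mark. Then take closures in $\mathbb S^m\times\mathbb S^{n+1}$, which changes nothing over $\mathbb R^m$.

A homeomorphism $p^*X\to T\times X_y$ over $T$ is proper. It therefore extends to the fiberwise one-point compactifications. Conversely, a trivialization of $p^*\widehat X$ respects the new mark, so it restricts to one of $p^*X$. ∎

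**Lemma 2.3** *Let $X$ be a locally trivial compact family over a compact set $T$. Every trivialization $\theta$ over a closed semi-algebraic set $D\subset T$ extends to a neighborhood of $D$.*

*Proof* By triangulation, some compact semi-algebraic neighborhood $W$ of $D$ has a semi-algebraic deformation retraction onto $D$. Let $r:W\to D$ be its final map. Pull $X$ back to $W\times[0,1]$ by the deformation.

The usual proof of homotopy invariance of bundles works in both categories. Concatenating local trivializations in the second variable gives trivializations over $W_i\times[0,1]$, for a finite open semi-algebraic cover $(W_i)$ of $W$. Take a subordinate continuous semi-algebraic partition of unity $(\rho_i)$. Use the $i$-th trivialization to move fibers from height $\rho_1+\dots+\rho_{i-1}$ to height $\rho_1+\dots+\rho_i$. This move is the identity outside the support of $\rho_i$.

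The composite is an isomorphism of families $\Psi_t:X_t\to X_{r(t)}$ over $W$. The required extension is $\theta_{r(t)}\Psi_{r(t)}^{-1}\Psi_t$. ∎

## 3 Main Results

In Sections 3.1–3.3, $Y$ is an arbitrary compact semi-algebraic set.

### 3.1 Parametrizations with Finitely Many Types

Put $C_n=\{\pm1\}\times[0,1]^n$.

**Lemma 3.1** *Let $X^0,\dots,X^r\subset Y\times\mathbb S^n$ be semi-algebraic. There are a compact semi-algebraic set $T$ and continuous semi-algebraic maps $p:T\to Y$ and $\varphi:T\times C_n\to\mathbb S^n$ such that:*

1. *$p$ and all the maps $\varphi_t=\varphi(t,\cdot)$ are onto;*
2. *as $t$ ranges over $T$, only finitely many different sets occur among*
$$\varphi_t^{-1}(X^i_{p(t)})\quad\text{and}\quad E_t=\{(u,u')\in C_n\times C_n\mid\varphi_t(u)=\varphi_t(u')\}.$$

*Proof* We use induction on $n$. For $n=0$, take $T=Y$ and $\varphi_t={\rm id}$. For $n>0$, we may replace $Y$ by a compact semi-algebraic set mapping onto it. We may also treat the members of a finite closed semi-algebraic cover separately.

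*Step 1: Reduction to forms.* The sets $X^i$ are described by signs of polynomials in $(y,x)$. On the sphere, each polynomial equals $A+B$, where $A$ and $B$ are forms in $x$ of degrees $2k$ and $2k-1$, for some $k\ge1$. Its sign is determined by the signs of the forms $A$, $B$ and $A^2-\|x\|^2B^2$. So it suffices to treat finitely many forms $P_j(y,\cdot)$. We must obtain finitely many relations $E_t$ and finitely many functions

$$u\mapsto\operatorname{sign}P_j(p(t),\varphi_t(u)).\tag{2}$$

*Step 2: Normalization.* Give each space of forms a Euclidean norm. Replace $Y$ by the compact set

$$\{(y,(Q_j)_j)\mid y\in Y,\ \|Q_j\|=1,\ P_j(y,\cdot)=\|P_j(y,\cdot)\|Q_j\text{ for all }j\},$$

which maps onto $Y$. The sign function of $P_j(y,\cdot)$ is either zero or that of $Q_j$. Replacing $P_j$ by $Q_j$, we may assume that no $P_j(y,\cdot)$ is the zero form.

Let $P=\prod_jP_j$, of degree $d$ in $x$. Choose a finite subset of $\mathbb S^n$ on which no nonzero form of degree $d$ vanishes identically. Cover $Y$ by the closed sets on which a given point $e$ of this subset maximizes $|P(y,e)|$. On one such set, after an orthogonal change of coordinates, $e=(0,\dots,0,1)$ and $P(y,e)$ never vanishes.

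*Step 3: Induction.* Write $x=(x',z)$. As a polynomial in $z$, $P$ has degree $d$ and a nowhere vanishing leading coefficient. The ordered real parts $\xi_1\le\dots\le\xi_d$ of its complex roots are therefore continuous semi-algebraic functions on $Y\times\mathbb S^{n-1}$.

Apply the induction hypothesis to the sets $\{\xi_i=\xi_{i+1}\}$, together with the sets where some $P_j(y,x',z)$ has a prescribed sign at one of the points

$$z=\xi_i,\qquad z=(\xi_i+\xi_{i+1})/2,\qquad z=\xi_1-1,\qquad z=\xi_d+1.\tag{3}$$

We obtain $p:T\to Y$ and $\psi:T\times C_{n-1}\to\mathbb S^{n-1}$.

Let $\zeta_i(t,u)$ be the value of $\xi_i/\sqrt{1+\xi_i^2}$ at $(p(t),\psi_t(u))$, and put $\zeta_0=-1$ and $\zeta_{d+1}=1$. Let $w_i=i/(d+1)$. Define $\zeta(t,u,w)$ to equal $\zeta_i(t,u)$ at $w=w_i$ and to be affine in $w$ on each $[w_i,w_{i+1}]$. Set

$$\varphi_t(u,w)=\big(\sqrt{1-\zeta^2}\,\psi_t(u),\ \zeta\big).$$

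This map is continuous and semi-algebraic, and each $\varphi_t$ is onto.

For $w\le w'$, the equality $\varphi_t(u,w)=\varphi_t(u',w')$ holds in exactly the following cases:

- $w=w'\in\{0,1\}$;
- $\psi_t(u)=\psi_t(u')$, and $\zeta_i(t,u)=\zeta_{i+1}(t,u)$ whenever $(w_i,w_{i+1})$ meets $(w,w')$.

Hence only finitely many relations $E_t$ occur.

For $0<w<1$, the point $\varphi_t(u,w)$ is a positive multiple of $(\psi_t(u),\zeta/\sqrt{1-\zeta^2})$. All real roots of $P_j$ are among the $\xi_i$. So the sign of $P_j$ at this point is its sign at one of the points (3), chosen according to $w$ alone. At the poles $P_j$ is nonzero and has the sign of the adjacent interval. Hence only finitely many functions (2) occur. ∎

Now let $X\subset Y\times\mathbb S^n$ be a compact family. Apply Lemma 3.1 to $X$ and its marks. The *type* of $t\in T$ is the pair formed by the marked compact set $\varphi_t^{-1}(X_{p(t)})$ and the relation $E_t$. There are finitely many types $c=(A_c,E_c)$, and the set $T_c$ of points of type $c$ is semi-algebraic. Choose $t_c\in T_c$ and put

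$$F_c=X_{p(t_c)},\qquad\pi_c=\varphi_{t_c}|_{A_c}:A_c\to F_c.$$

Write $a\prec b$ if $T_a$ meets $\operatorname{cl}(T_b)$. In that case $E_b\subset E_a$ by continuity. Also $A_b\subset A_a$, and likewise for the marks, because $X$ and its marks are closed. By (Q), there is a continuous semi-algebraic *specialization map*

$$q_{ab}:F_b\to F_a,\qquad q_{ab}\pi_b=\pi_a|_{A_b}.\tag{4}$$

We have $q_{ab}q_{bc}=q_{ac}$ whenever all three maps are defined.

An arc $\omega$ in $T$ has *type* $(a,b)$ if $\omega(0)\in T_a$ and $\omega((0,1])\subset T_b$. After shortening, every arc in $Y$ lifts to an arc of some type. Indeed, a semi-algebraic lift is continuous and of constant type on some $(0,\varepsilon]$, and it has a limit at $0$ by compactness.

### 3.2 Triviality over Simplices

**Definition 3.2** A map $q:F'\to F$ of compact marked sets is *shrinkable* if there is a continuous homotopy $h^s:F'\to F$, $s\in[0,1]$, such that $h^0=q$ and $h^s$ is a homeomorphism for every $s>0$. For $\kappa={\rm sa}$, the homotopy must be semi-algebraic.

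By compactness, a shrinkable map is onto and maps each mark onto the corresponding mark.

For a simplex $\Delta=[v_0,\dots,v_k]$, put $\Delta_j=[v_0,\dots,v_j]\setminus[v_0,\dots,v_{j-1}]$, with $\Delta_0=\{v_0\}$.

**Lemma 3.3** (i) *Let $\omega:\Delta\to T$ be continuous and semi-algebraic, with $\omega(\Delta_j)\subset T_{c_j}$ for each $j$. If all the maps $q_j=q_{c_{j-1}c_j}$ are shrinkable, then $(p\omega)^*X$ is trivial over $\Delta$.*

(ii) *If $\omega$ is an arc of type $(a,b)$, then $X$ is trivial along $p\omega$ if and only if $q_{ab}$ is shrinkable.*

*Proof* (i) Let $h_j^s$ be a homotopy for $q_j$. For $t\in\Delta$ with barycentric coordinates $t_0,\dots,t_k$, put $s_j=t_j+\dots+t_k$. On $\Delta\times A_{c_k}$, define

$$\Phi(t,u)=\big(t,\varphi_{\omega(t)}(u)\big),\qquad H(t,u)=\big(t,\ h_1^{s_1}\cdots h_k^{s_k}\pi_{c_k}(u)\big).$$

These are continuous maps to $(p\omega)^*X$ and to $\Delta\times F_{c_0}$ respectively.

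Let $t\in\Delta_j$. Then $s_1,\dots,s_j>0$ and $s_{j+1}=\dots=s_k=0$. Thus $H(t,\cdot)$ is a homeomorphism composed with

$$q_{j+1}\cdots q_k\pi_{c_k}=\pi_{c_j}|_{A_{c_k}}.$$

This map is onto $F_{c_j}$ and maps marks onto marks. Since $\omega(t)$ has type $c_j$, the map $\Phi(t,\cdot)$ is the same map composed with a homeomorphism $F_{c_j}\to X_{p\omega(t)}$. So $\Phi$ and $H$ are onto, map marks onto marks, and have the same fibers. By (Q), they induce a trivialization.

(ii) Sufficiency is the case $k=1$ of (i). Conversely, let $\theta$ trivialize $(p\omega)^*X$ over $[0,\varepsilon]$. Composing with a fixed homeomorphism, we may assume that $\theta_0\varphi_{\omega(0)}=\pi_a$ on $A_a$. By (Q), the formula

$$h^s\pi_b=\theta_{\varepsilon s}\,\varphi_{\omega(\varepsilon s)}|_{A_b}$$

defines a continuous homotopy. It satisfies $h^0=q_{ab}$. For $s>0$, $h^s$ is a homeomorphism because $\omega(\varepsilon s)$ has type $b$. ∎

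**Lemma 3.4** *Let $q:F''\to F'$ and $q':F'\to F$ be continuous semi-algebraic maps of compact marked sets. If $q$ and $q'q$ are shrinkable, then so is $q'$.*

*Proof* Let $h^s$ and $g^s$ be homotopies for $q$ and $q'q$. Both $g^s$ and $q'h^s$ tend uniformly to $q'q$ as $s\to0$. Hence the homeomorphisms $g^s(h^s)^{-1}$, $s>0$, tend uniformly to $q'$. They give the required homotopy. ∎

### 3.3 The Arc Criterion

**Proposition 3.5** *Let $X$ be a compact family over $Y$. Let $p:T\to Y$ be any continuous semi-algebraic surjection with $T$ compact. If $p^*X$ is locally trivial, then so is $X$.*

*Proof* We use induction on $\dim Y$, starting with the empty set. Choose a semi-algebraic section $\sigma$ of $p$. It is continuous on $U=Y\setminus Z$ for some closed semi-algebraic set $Z$ with $\dim Z<\dim Y$. The family $X|_U=\sigma^*p^*X$ is locally trivial, and so is $X|_Z$ by induction. Put $T'=\operatorname{cl}(\sigma(U))$. By continuity of $\sigma$,

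$$T'\cap p^{-1}(U)=\sigma(U).\tag{5}$$

Let $z\in Z$. Take a trivialization $\theta$ over a compact semi-algebraic neighborhood $Z_0$ of $z$ in $Z$. Pull it back to $D=T'\cap p^{-1}(Z_0)$. By Lemma 2.3, it extends to a trivialization $\theta'$ of $p^*X$ over a neighborhood $W$ of $D$ in $T'$.

Since $T'$ is compact, $z$ has a compact semi-algebraic neighborhood $Y_0$ in $Y$ with $Y_0\cap Z\subset Z_0$ and $T_0:=T'\cap p^{-1}(Y_0)\subset W$. For $y\in Y_0$, define

$$\Theta_y=\theta_y\quad(y\in Z),\qquad\Theta_y=\theta'_{\sigma(y)}\quad(y\in U).$$

By (5) and the choice of $\theta'$, we have $\Theta_{p(t)}=\theta'_t$ for every $t\in T_0$. So $\Theta$ becomes continuous after composition with the surjection of compact sets

$$(p^*X)|_{T_0}\sqcup X|_{Y_0\cap Z}\longrightarrow X|_{Y_0}.$$

By (Q), $\Theta$ is continuous. It is a homeomorphism on each fiber, so by compactness it is a trivialization over $Y_0$. ∎

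**Theorem 3.6** *A compact family $X\subset Y\times\mathbb S^n$ is locally trivial over an open set $U\subset Y$ if and only if it is trivial along every arc in $U$.*

*Proof* Necessity follows by pulling back. For sufficiency, restrict to a compact semi-algebraic neighborhood of a point of $U$. We may then assume that $U=Y$. Take $p:T\to Y$ as in Section 3.1.

Triangulate $T$ compatibly with the sets $T_c$, and pass to the barycentric subdivision. Order the vertices of each new simplex $\Delta$ by the dimensions of the old simplices whose barycenters they are. Then $\Delta_j$ lies in the old open simplex with barycenter $v_j$, so it has a single type $c_j$.

The edge from $v_{j-1}$ to $v_j$ has type $(c_{j-1},c_j)$. By hypothesis and Lemma 3.3(ii), every $q_{c_{j-1}c_j}$ is shrinkable. By Lemma 3.3(i), $p^*X$ is trivial over $\Delta$. The disjoint union of the closed simplices maps onto $Y$, and Proposition 3.5 completes the proof. ∎

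### 3.4 Properties of the Bifurcation Set

**Theorem 3.7** *Let $X$ be a locally closed family over $\mathbb R^m$. There are closed semi-algebraic sets $Z_1,\dots,Z_l\subset\mathbb R^m$ of dimension less than $m$, arcs $\gamma_1,\dots,\gamma_l$ in $\mathbb R^m$, and an integer $N$, all independent of $\kappa$, such that:*

(i) *$B_\kappa(X)$ is the union of those $Z_i$ for which $X$ is not $\kappa$-trivial along $\gamma_i$. In particular, it is semi-algebraic.*

(ii) *$B_\kappa(X)$ is the closure of the set of origins of polynomial arcs of degree at most $N$ along which $X$ is not $\kappa$-trivial.*

*Proof* Replace $X$ by $\widehat X$, and take $p:T\to\mathbb S^m$ as in Section 3.1. Choose a continuous semi-algebraic section $\sigma$ of $p$ over a dense open semi-algebraic set $\Omega\subset\mathbb R^m$. Replace $T$ by $\operatorname{cl}(\sigma(\Omega))$. It still maps onto $\mathbb S^m$, and it now has pure dimension $m$.

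Triangulate $T$ compatibly with the types, with $\sigma(\Omega)$ and with $p^{-1}(\infty)$. Subdivide and order vertices as in the proof of Theorem 3.6. The new $m$-simplices $\Delta$ cover $T$. For each of them, $\Delta_m$ lies in an old open $m$-simplex. The latter equals $\sigma(O_\Delta)$ for an open set $O_\Delta\subset\Omega$.

For each $\Delta$ and each $i<m$ with $p(v_i)\ne\infty$, put

$$Z_{\Delta,i}=p([v_0,\dots,v_i])\cap\mathbb R^m,\qquad\gamma_{\Delta,i}(s)=p((1-s)v_i+sv_m).\tag{6}$$

Call $(\Delta,i)$ *bad* if $X$ is not trivial along $\gamma_{\Delta,i}$. By Lemma 3.3(ii), this means that $q_{c_ic_m}$ is not shrinkable. Let $Z$ be the union of the sets $Z_{\Delta,i}$ over all bad pairs.

(i) Let $(\Delta,i)$ be bad and $t\in\Delta_i$. The segment from $t$ to $v_m$ has type $(c_i,c_m)$, so $p(t)\in B_\kappa(X)$. Since $p(\Delta_i)$ is dense in $Z_{\Delta,i}$, we get $Z\subset B_\kappa(X)$.

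Conversely, let $\gamma$ be an arc with origin $y\in\mathbb R^m\setminus Z$. After shortening, it lifts to an arc in some $\Delta$ that starts in $\Delta_i$ and continues in $\Delta_j$, where $i\le j$. The point $y$ lies in the images of both $[v_0,\dots,v_i]$ and $[v_0,\dots,v_j]$. Hence $q_{c_ic_m}$ and $q_{c_jc_m}$ are shrinkable; for the index $m$, the map is the identity. By Lemma 3.4, $q_{c_ic_j}$ is shrinkable, so $X$ is trivial along $\gamma$. By Theorem 3.6, $X$ is locally trivial over the open set $\mathbb R^m\setminus Z$.

(ii) Let $(\Delta,i)$ be bad and $t\in\Delta_i$. It suffices to find a polynomial arc of bounded degree with origin $p(t)$ that lifts to an arc of type $(c_i,c_m)$.

Put $\gamma_t(s)=p((1-s)t+sv_m)$. For $s>0$, let $\rho_t(s)>0$ be the supremum of the radii $\rho\le1$ with the following property: the open $\rho$-ball about $\gamma_t(s)$ lies in $O_\Delta$, and $\sigma$ maps it into the $s$-ball about $\sigma\gamma_t(s)$.

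Both $\gamma_t(s)$ and $\rho_t(s)$ are semi-algebraic in $(t,s)$. As functions of $s$, they satisfy polynomial equations of degree bounded independently of $t$. So their Puiseux expansions at $0$ have bounded ramification indices and orders. Thus there are positive integers $\mu,\nu$, independent of $t$, such that $\gamma_t(s^\mu)$ is analytic at $0$ and $\rho_t(s)\ge s^\nu$ for small $s$.

Let $\gamma$ be the Taylor polynomial of $\gamma_t(s^\mu)$ of order $\mu\nu$. For small $s>0$, we have $\|\gamma(s)-\gamma_t(s^\mu)\|<\rho_t(s^\mu)$. Hence $\sigma\gamma(s)$ has type $c_m$ and tends to $t$, as required. The exponents $\mu,\nu$ exist for all pairs in (6), bad or not. Take $N$ to be the largest product $\mu\nu$. ∎

## 4 The Algorithm

Theorem 3.7 leaves finitely many one-parameter questions. We convert them into conditions on simplicial complexes, using the following results. PL stands for piecewise linear.

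- (a) A continuous semi-algebraic function on a compact set is affine on the simplices of some semi-algebraic triangulation [26, §II.3].
- (b) A locally PL collared subpolyhedron of a compact polyhedron is PL collared [27, Theorem 2.25].
- (c) Semi-algebraically homeomorphic compact polyhedra are PL homeomorphic [28].
- (d) Homeomorphic compact polyhedra of dimension at most 3 are PL homeomorphic [29].
- (e) Homeomorphism of finite complexes of dimension at most 2 is decidable [30].

*Passage to pairs.* We need (c)–(e) for certain compact polyhedral pairs $(P,P_0)$. Call $x\in P_0$ *visible* if $H_*(\operatorname{lk}(x,P),\operatorname{lk}(x,P_0);\mathbb Q)\ne0$. Call the pair *plain* if $P\setminus P_0$ is connected and dense in $P$, and the visible points are dense in $P_0$. A cone paired with its base is plain. So is $(F\times[0,1],F\times0)$ for connected $F$.

Glue $r$ copies of $P$ along $P_0$ to obtain $P^{(r)}$. At a point of $P_0$, this adds $r-1$ copies of the above relative homology to the homology of the link. So, for $r$ beyond a computable bound, the visible points are exactly the points of $P^{(r)}$ whose local homology has total rank at least $r-1$.

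It follows that plainness is a decidable topological invariant. For a plain pair, $P^{(r)}$ determines $P_0$, and the copies of $P$ are the closures of the components of $P^{(r)}\setminus P_0$. Hence (c)–(e) hold for plain pairs.

**Proposition 4.1** *Let $X$ be a compact family over $[0,1]$ without marks. Triangulate it by a complex $K$ so that the projection $s$ is affine on each simplex. Let $K_0$ be the subcomplex over $0$. Then $X$ is sa-trivial near $0$ if and only if*

**(L)** *for every vertex $v$ of $K_0$, the pair $(\operatorname{lk}(v,K),\operatorname{lk}(v,K_0))$ is PL homeomorphic to the cone on $\operatorname{lk}(v,K_0)$ paired with its base.*

*If $\dim K\le3$, then (L) is decidable and is also equivalent to top-triviality near $0$.*

*Proof* Assume (L). The star of each vertex $v\in K_0$ in $K$ is then a cone whose base is its star in $K_0$. So $|K_0|$ is locally collared, and it is collared by (b). Let $s'$ be the collar coordinate. Triangulate the collar so that both $s$ and $s'$ are affine on each simplex. Both functions vanish exactly on $|K_0|$.

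For a point near $|K_0|$, multiply its barycentric coordinate at each vertex $v\notin|K_0|$ by $s(v)/s'(v)$. Rescale the remaining coordinates by a common factor to keep the sum equal to 1. For small $\varepsilon$, this is a semi-algebraic homeomorphism $\{s\le\varepsilon\}\to\{s'\le\varepsilon\}$ carrying $s$ to $s'$. Its inverse is obtained by exchanging $s$ and $s'$. Thus $X$ is sa-trivial near $0$.

Conversely, a trivialization identifies the polyhedral pair $(s^{-1}[0,\varepsilon],|K_0|)$ with $(|K_0|\times[0,1],|K_0|\times0)$. Apply (c) to each component, or (d) in the topological case with $\dim K\le3$. The pairs are then PL homeomorphic, which gives (L).

If $\dim K\le3$, the links have dimension at most 2. A link pair that is not plain fails (L). For a plain one, (d) and (e) decide the condition. ∎

Now let $S$ and $f$ be given by formulas with rational coefficients.

**Subroutine TestArcs.** Given $(f,S)$, it returns the pairs (6). The proofs of Lemmas 2.2 and 3.1 give first-order definitions of $T$, $p$ and $\varphi$. Having the same type is a first-order equivalence relation with finitely many classes. The classes are found by sampling real algebraic points until they cover $T$. Semi-algebraic choice and triangulation are effective [25]. This subroutine works in every dimension.

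**Subroutine Complex.** Given $(f,S,\gamma)$, it forms $\gamma^*\widehat X$, whose only mark is the section at infinity. It attaches three segments to the point $\infty$ of each fiber and forgets the mark. It returns a triangulation $(K,K_0)$ as in Proposition 4.1. One exists by (a). It is found by enumerating complexes and formats of homeomorphisms and applying quantifier elimination.

Attaching the segments does not affect triviality near $0$. A trivialization of $\gamma^*\widehat X$ clearly extends over them. Conversely, take a trivialization $\theta$ of the new family with $\theta_0={\rm id}$. A compact polyhedron has only finitely many points whose first local homology has rank at least 2, and $\theta_s(\infty)$ is such a point. By continuity, $\theta_s(\infty)=\infty$. Each attached segment, with $\infty$ removed, is a component of the complement of $\infty$. By continuity again, $\theta_s$ preserves it. So $\theta$ restricts to a trivialization of $\gamma^*\widehat X$.

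$\mathsf{Bifurcation}(f,S)$

1. $\mathsf{res}=\emptyset$;
2. for each $(Z,\gamma)$ in $\mathsf{TestArcs}(f,S)$ do
   - if $\dim f^{-1}(\gamma(0))>2$, then $\mathsf{res}=\mathsf{res}\cup Z$;
   - else, if $\mathsf{Complex}(f,S,\gamma)$ fails (L), then $\mathsf{res}=\mathsf{res}\cup Z$;
3. return $\mathsf{res}$.

**Theorem 4.2** *Let $S$ be a locally closed semi-algebraic set with $\dim S\le m+2$, and let $f:S\to\mathbb R^m$ be continuous and semi-algebraic. Then $B_{\rm top}(f,S)=B_{\rm sa}(f,S)$. For rational input, $\mathsf{Bifurcation}$ terminates and returns this set.*

*Proof* Let $\gamma=\gamma_{\Delta,i}$. The fibers over the open set $O_\Delta$ are mutually homeomorphic, so their dimension is at most 2. They include the fibers over $\gamma(s)$ for $s>0$. If the fiber over $\gamma(0)$ has dimension greater than 2, then $f$ is trivial along $\gamma$ in neither category. Otherwise $\dim K\le3$. By Proposition 4.1, the decidable condition (L) is then equivalent to triviality along $\gamma$ in either category. Theorem 3.7(i) gives both assertions. ∎

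**Example 4.3** Take $V=\{x_1^2-x_2^2x_3^2+x_3^3=0\}$ and $f=x_2$, as in [8, Example 4.5]. There the recursion on singular loci finds no generalized critical value.

The equation is homogeneous for the weights $(3,1,2)$, so $f$ is locally trivial away from $0$. Along $\gamma(s)=s$, the link of the origin is an interval with a loop attached at an interior point. The link in the special fiber consists of the two endpoints. Thus (L) fails, and $B(f,V)=\{0\}$.

## 5 Generalizations to Parametric and Complex Cases

Fix $n$, $m$, the number of equations, and a bound on all degrees. Let $\lambda\in\mathbb R^k$ list the coefficients of a mapping $f_\lambda$ and of the equations of an algebraic set $V_\lambda$.

**Theorem 5.1** *For either $\kappa$, the set $\{(\lambda,y)\mid y\in B_\kappa(f_\lambda,V_\lambda)\}$ is semi-algebraic.*

*Proof* The family $\{(\lambda,y,x)\mid x\in V_\lambda,\ f_\lambda(x)=y\}$ over $\mathbb R^{k+m}$ is closed. Apply Lemma 2.2 and Section 3.1 to it. For fixed $\lambda$, consider the set of $y\in\mathbb R^m$ such that

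$$(\lambda,y)\in\bigcup p\Big(T_a\cap\operatorname{cl}\big(T_b\cap p^{-1}(\{\lambda\}\times\mathbb R^m)\big)\Big).$$

The union runs over the pairs $a\prec b$ for which $q_{ab}$ is not shrinkable. This finite list does not depend on $\lambda$.

By lifting of arcs, curve selection and Lemma 3.3(ii), the set consists exactly of the origins of arcs along which $f_\lambda$ is not trivial. By Theorem 3.7, its closure is $B_\kappa(f_\lambda,V_\lambda)$. This description is first-order in $(\lambda,y)$. ∎

Thus one fixed quantifier-free formula describes the exact bifurcation set for all inputs of a given format. The proof shows that the formula exists, but it does not decide which maps $q_{ab}$ are shrinkable.

**Theorem 5.2** *Let $V\subset\mathbb C^n$ be any complex algebraic set and $f:V\to\mathbb C^m$ a polynomial mapping. Then $B_{\rm top}(f,V)$ is a proper complex algebraic subset of $\mathbb C^m$.*

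We use two results of stratification theory. Thom's condition for a map $g$ reads as follows. If points of one stratum tend to a point $x$ of another, then every limit of the kernels of $dg$ along the first stratum contains the kernel of $dg$ along the second at $x$.

- (f) Suppose that the zero set of a holomorphic function is a union of strata of a complex analytic Whitney stratification. Then the function satisfies Thom's condition along its zero set [31, 32].
- (g) Let $g:P'\to P$ be a proper map of Whitney stratified sets that maps strata submersively to strata and satisfies Thom's condition. Let $P\to\Lambda$ be a proper map to a manifold that is submersive on each stratum. Then $g$ is locally trivial over $\Lambda$ as a family of maps, by homeomorphisms preserving strata. This is Thom's second isotopy lemma [33, §11].

*Proof of Theorem 5.2* Regard $f$ as a real mapping, and take $N$ from Theorem 3.7. Let $\mathcal P$ be the complex vector space of polynomial maps $\gamma:\mathbb C\to\mathbb C^m$ of degree at most $N$. Let $\Gamma\subset\mathcal P$ consist of those $\gamma$ for which $0$ is a topological bifurcation value of the projection

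$$W_\gamma=\{(s,x)\in\mathbb C\times V\mid f(x)=\gamma(s)\}\to\mathbb C.$$

If $\gamma\in\Gamma$, then $\gamma(0)\in B_{\rm top}(f,V)$. Conversely, every real polynomial arc in $\mathbb C^m$ of degree at most $N$ is the restriction of some $\gamma\in\mathcal P$. If $f$ is not trivial along that arc, then $\gamma\in\Gamma$. By Theorem 3.7(ii),

$$B_{\rm top}(f,V)=\operatorname{cl}\{\gamma(0)\mid\gamma\in\Gamma\}.$$

This set has empty interior by Theorem 3.7(i). By Chevalley's theorem, it remains to prove that $\Gamma$ is constructible. By Noetherian induction, it suffices to show the following. Every smooth irreducible locally closed subvariety $\Lambda\subset\mathcal P$ has a dense Zariski open subset on which membership in $\Gamma$ is constant.

Take an algebraic Whitney stratification of $\Lambda\times\mathbb C\times\mathbb P^n$ compatible with $\{s=0\}$ and with $\bigcup_\gamma\{\gamma\}\times W_\gamma$. By generic smoothness, we may shrink $\Lambda$ so that every stratum in $\{s=0\}$ is submersive over $\Lambda$. Fix $\gamma_0\in\Lambda$.

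On the strata outside $\{s=0\}$, the function $s$ has finitely many critical values, so $ds\ne0$ for small $|s|$. By (f), every limit of the spaces $\ker ds$ at a point of $\{s=0\}$ projects onto the tangent space of $\Lambda$. Since $\mathbb P^n$ is compact, the map $g=(\gamma,s)$ is submersive on these strata for $\gamma$ near $\gamma_0$ and $0<|s|\le\varepsilon$.

The same surjectivity shows that intersection with $\ker d\gamma$ commutes with these limits. So $g$ satisfies Thom's condition along $\{s=0\}$. For two strata that are both inside or both outside $\{s=0\}$, the condition follows from Whitney's condition (a) and submersivity.

Restrict to $|s|\le\varepsilon$, and add the boundary strata by transverse intersection. By (g), the maps $W_\gamma\to\mathbb C$ over this disc are topologically equivalent for $\gamma$ near $\gamma_0$, by equivalences fixing $0$. So membership in $\Gamma$ is locally constant on the connected set $\Lambda$, and hence constant. ∎
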